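# The Limits of Efficiently Computable Guarantees for Stepwise Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A recovery guarantee for Stepwise Regression is a lower bound on the *noise tolerance*: the norm of the smallest perturbation that makes the algorithm miss the support of a given signal in a given dictionary. Ament and Gomes derived guarantees that can be evaluated in polynomial time. We determine how close any such guarantee can come to the true tolerance, assuming P ≠ NP. For Forward Regression and Orthogonal Matching Pursuit with Babel function at most $\mu<1/2$, the best possible ratio is $\Theta(1/(1-2\mu))$, so their bound is optimal up to an absolute constant. For Backward Regression, the best possible ratio is exactly 2. The backward tolerance can be computed exactly when $\sigma_{\min}^2\ge 1/2$, and this becomes NP-hard if $1/2$ is replaced by any smaller constant. We also prove that the bisector bound of Couvreur and Bresler is NP-hard to evaluate, as they postulated.

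## 1. Introduction

Stepwise Regression is a standard tool for identifying the few features that explain an observation. The underlying model is

$$y=\Phi x+\epsilon,$$

where $\Phi\in\mathbb R^{n\times m}$ has unit-norm columns $\varphi_j$, called atoms, and $x$ has support $S$ of size $1\le k<m$. Forward Regression (FR) starts with no atoms and repeatedly adds the one that reduces the least-squares residual most. Orthogonal Matching Pursuit (OMP) instead adds the atom most correlated with the residual. Backward Regression (BR) starts with all atoms and repeatedly deletes the one whose removal increases the residual least.

Let $x_{\min}=\min_{i\in S}|x_i|$. Ament and Gomes (2021b, Theorems 4.4 and 4.6) showed that the forward algorithms and BR recover $S$ when $\|\epsilon\|$ is below, respectively,

$$\frac{1-2\mu_1(k)}{\sqrt{2(1+\mu_1(k))}}\,x_{\min}\qquad\text{and}\qquad\frac{\sigma_{\min}}{\sqrt{2(2-\sigma_{\min}^2)}}\,x_{\min}.\tag{1.1}$$

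Here $\mu_1$ is the Babel function and $\sigma_{\min}$ is the smallest singular value of $\Phi$. A main attraction of these bounds is that they are cheap to evaluate. However, each uses only one statistic of $\Phi$ and one of $x$, and can lie far below the noise level that the instance actually tolerates. We ask how much of this loss can be avoided by a polynomial-time procedure that inspects all of $\Phi$ and $x$.

**Contributions.** The table gives the smallest achievable ratio between the true and the certified tolerance, assuming P ≠ NP.

| Algorithm | Dictionaries | Best ratio |
|---|---|---|
| FR, OMP | $\mu_1(k)\le\mu$, with $\mu<1/2$ | $\Theta(1/(1-2\mu))$ |
| FR, OMP | $\mu_1(k)\le\mu$, with $\mu>1/2$ | no finite ratio |
| BR | full column rank | exactly 2 |
| BR | $\sigma_{\min}^2\ge\lambda$, with $0<\lambda<1/2$ | $1+\eta$ for every fixed $\eta>0$, but not $1+1/m$ |
| BR | $\sigma_{\min}^2\ge1/2$ | exact computation |

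Section 3 states and discusses these results. The appendices contain the proofs.

## 2. Relevant Work

**Matching Pursuit.** Tropp (2004) introduced the Babel function to analyze OMP, and Soussen et al. (2013) extended his recovery condition to FR. Cai and Wang (2011) treated noise, and Herzet et al. (2014) relaxed the conditions by using the decay of $x$. Tightness results, such as those of Amiraz et al. (2019), exhibit a bad instance with prescribed coherence. They leave open whether a more elaborate guarantee could recognize the good instances.

**Backward Regression.** Couvreur and Bresler (2000) proved that BR tolerates a positive amount of noise. Their bound is a minimum over exponentially many active sets. Ament and Gomes (2021a) record their postulate that it is NP-hard to compute, and Ament and Gomes (2021b) state this without proof. The first of these two papers gave the computable bound $\sigma_{\min}x_{\min}/2$, which (1.1) improves.

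**Hardness of Certification.** Finding sparse solutions is NP-hard (Natarajan, 1995), and Lin et al. (2026) proved a conditional lower bound in terms of the condition number. Closer to our question, restricted isometry constants are NP-hard to compute (Tillmann and Pfetsch, 2014) and to approximate (Weed, 2018). Those results concern one sufficient condition, whereas ours apply to every sufficient condition for the success of a given algorithm. In this respect they resemble the hardness of approximating the robustness radius of a neural network (Weng et al., 2018). We know of no earlier hardness result for the noise tolerance of a stepwise algorithm.

## 3. Stepwise Regression

### 3.1. Theoretical Preliminaries

Write $G=\Phi^*\Phi$. For an active set $A$, let $R_A=I-\Phi_A\Phi_A^+$ and $r_A=R_Ay$. The Babel function is

$$\mu_1(k)=\max_{|I|=k}\ \max_{j\notin I}\ \sum_{l\in I}|G_{jl}|.$$

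The forward algorithms add an inactive atom of largest *score*. The score is $|\langle\varphi_j,r_A\rangle|$ for OMP and $|\langle\varphi_j,r_A\rangle|/\|R_A\varphi_j\|$ for FR. All algorithms stop when $|A|=k$. An algorithm *fails* on $y$ if some way of breaking ties ends with $A\ne S$.

**Definition 3.1 (Noise Tolerance).** The noise tolerance of an algorithm on $(\Phi,x)$ is

$$\rho=\inf\{\|\epsilon\|:\text{the algorithm fails on }\Phi x+\epsilon\}.$$

We write $\rho_B$ for BR and $\rho_F$ for either forward algorithm. Every statement about $\rho_F$ holds for both.

**Definition 3.2 (Certificate).** A certificate with ratio $r$ on a class of instances is a polynomial-time algorithm that returns, on each instance of the class, a number $\ell$ with $\ell\le\rho\le r\ell$.

Inputs are rational, and $\ell$ may be the square root of a rational. Columns may be supplied unnormalized, with $x$ scaled inversely. The quantities $\mu_1$, $\sigma_{\min}$ and $x_{\min}$ always refer to the normalized instance.

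Several constructions specify only a rational positive definite $G$. A rational $\Phi$ is then obtained in polynomial time: factor $G=LDL^*$, and write each pivot $p/q=pq/q^2$ as a sum of rational squares using the binary expansion of $pq$. The latter device also appears in Lin et al. (2026).

### 3.2. Forward Regression

We begin with the range of $\rho_F$. The lower bound is a slightly weaker form of (1.1), which we prove for completeness.

**Lemma 3.3.** *If $\mu_1(k)\le\mu<1/2$, then $\frac12(1-2\mu)x_{\min}\le\rho_F\le x_{\min}$.*

This gives a certificate with ratio $2/(1-2\mu)$. Up to constants, the two ends of the range cannot be told apart efficiently.

**Theorem 3.4.** *There is an absolute constant $c_0>0$ with the following property. Fix a rational $\mu\ge1/4$ with $\mu\ne1/2$ and $5(1-2\mu)<c_0$. On instances with $\mu_1(k)\le\mu$, it is NP-hard to distinguish*

$$\rho_F\le5(1-2\mu)_+\,x_{\min}\qquad\text{from}\qquad\rho_F\ge c_0\,x_{\min}.$$

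*This holds even if $\Phi$ has full column rank and only one atom lies outside $S$.*

For $\mu<1/2$, no certificate has ratio below $c_0/(5(1-2\mu))$ unless P = NP. Thus every efficiently computable guarantee loses the factor $1-2\mu$ of (1.1) on some instances whose true tolerance does not. For $\mu>1/2$, it is hard even to decide whether the tolerance is positive.

### 3.3. Backward Regression

Assume that $\Phi$ has full column rank. For $j\in A$, put $d_j(A)=\|R_{A\setminus j}\varphi_j\|$. If $\hat x$ is the least-squares fit on $A$, then

$$\|r_{A\setminus j}\|^2-\|r_A\|^2=d_j(A)^2\hat x_j^2.$$

So BR deletes an atom of smallest score $d_j(A)|\hat x_j|$. For $i\in S$ and a nonempty set $T$ disjoint from $S$, let $A=S\cup T$ and define

$$\rho(i,T)=\min\big\{\|\Phi z\|:\ \operatorname{supp}z\subseteq A,\ \ d_i(A)|x_i+z_i|\le d_j(A)|z_j|\ \text{ for all }j\in T\big\}.\tag{3.1}$$

Finally, let

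$$\beta=\min_{i\in S}|x_i|\,d_i(\{1,\dots,m\})=\min_{i\in S}\frac{|x_i|}{\sqrt{(G^{-1})_{ii}}}.$$

The quantities $\rho_B$, $\rho(i,T)$ and $\beta$ do not change when columns are rescaled and $x$ is scaled inversely.

**Lemma 3.5.** *We have $\rho_B=\min_{i,T}\rho(i,T)$ and $\beta/2\le\rho_B\le\beta$.*

The elementary bound $\beta/2$ refines that of Ament and Gomes (2021a) and is a certificate with ratio 2. The spectral bound in (1.1) has unbounded ratio: two nearly collinear irrelevant atoms, orthogonal to the rest, make $\sigma_{\min}$ small without changing $\beta$. Our main result for BR shows that the ratio 2 is optimal.

**Theorem 3.6.** *For every fixed $\eta\in(0,1/4)$, it is NP-hard to distinguish $\rho_B\le(1/2+\eta)\beta$ from $\rho_B\ge(1-\eta)\beta$. This holds even if $k=1$ and $\sigma_{\min}\ge m^{-\eta}$.*

Better conditioning permits better certificates, with a sharp threshold for exact computation.

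**Theorem 3.7.** *Fix $\lambda\in(0,1]$ and consider instances with $\sigma_{\min}^2\ge\lambda$.*

1. *For every fixed $\eta>0$, there is a certificate with ratio $1+\eta$.*
2. *If $\lambda\ge1/2$, the minimum in Lemma 3.5 is attained with $|T|\le13$, and $\rho_B^2$ can be compared exactly with any rational number in polynomial time.*
3. *If $\lambda<1/2$, there is no certificate with ratio $1+1/m$ unless P = NP, even for $k=1$.*

For $\mu<1/2$, the hard instances of Theorem 3.4 have $\sigma_{\min}^2>1/2$. On these same instances, therefore, the backward tolerance is exactly computable.

**Gaussian Noise.** The tolerance also determines the failure probability under small random perturbations.

**Corollary 3.8.** *If $\epsilon\sim\mathcal N(0,\nu^2I)$, then $-\nu^2\log\Pr[\text{BR fails}]\to\rho_B^2/2$ as $\nu\to0$. This exponent can be approximated within a factor 4 in polynomial time, and within no smaller constant unless P = NP.*

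**The Bisector Bound.** Couvreur and Bresler bound the tolerance by the distance from the signal to the nearest decision boundary between a relevant and an irrelevant atom. We formalize their bound as

$$\rho_{CB}=\min_{A\supsetneq S}\ \min_{i\in S,\ j\in A\setminus S}\operatorname{dist}\big(\Phi x,\ \{y:\|R_{A\setminus i}y\|=\|R_{A\setminus j}y\|\}\big).$$

It is intractable even where the true tolerance is not.

**Theorem 3.9.** *Computing $\rho_{CB}$ to inverse-polynomial accuracy is NP-hard, even if $k=1$, $x_{\min}=1$ and $\sigma_{\min}^2\ge1/2$.*

## 4. Conclusion

We determined how much sharper efficiently computable guarantees for Stepwise Regression can be. In approximation ratio, the forward bound of Ament and Gomes can be improved by at most a constant factor. Their backward bound can be improved to within a factor 2 of the truth, and in general no further. These are worst-case statements about the forward and backward algorithms run separately. The exact constant in the forward case remains open, as does the corresponding question for combined methods such as their Relevance Matching Pursuit.

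## A. Proofs for Forward Regression

At a fixed active set, a perturbation $\epsilon$ changes each score by at most $\|\epsilon\|$. Suppose that, at every $A\subsetneq S$, the best noiseless score in $S\setminus A$ exceeds every noiseless score outside $S$ by at least a margin $g$. Then $\rho_F\ge g/2$. We also use that an FR score is at least the corresponding OMP score.

### A.1. Proof of Lemma 3.3

The argument is in the style of Tropp (2004). Fix $A\subsetneq S$ and let $M=\max_{i\in S\setminus A}|x_i|$. Write $R_A\Phi x=\Phi_Sz$, so that $z=x$ on $S\setminus A$. For $l\in A$, orthogonality to $\varphi_l$ gives $|z_l|\le\mu\|z\|_\infty$. Hence $\|z\|_\infty=M$, and an atom attaining $M$ has score at least $(1-\mu)M$.

For $j\notin S$, let $a=\sum_{l\in A}|G_{jl}|\le\mu$. Since $G_{AA}\succeq(1-\mu)I$,

$$|\langle\varphi_j,\Phi_Sz\rangle|\le(\mu-a+a\mu)M\le\mu(1-a)M,\qquad\|R_A\varphi_j\|^2\ge1-\frac{a^2}{1-\mu}\ge1-a.$$

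So $j$ has score at most $\mu M$, and the margin is at least $(1-2\mu)x_{\min}$.

For the upper bound, set a smallest nonzero entry of $x$ to zero and give an atom outside $S$ an arbitrarily small coefficient. By the first part, the algorithm returns this new support. ∎

### A.2. Proof of Theorem 3.4

We reduce from 3-SAT with three distinct variables per clause and at most four occurrences of each variable, which is NP-complete (Tovey, 1984). Let $\tau>0$ be a sufficiently small rational absolute constant. The constants in $O(\cdot)$ are absolute and independent of $\tau$. Since the class of instances grows with $\mu$, we may assume $\mu\le1/2+\tau^2$. Let $P\ge\tau^{-2}$ be an integer depending only on $\mu$, and put $\omega=\mu(1-1/P)/2$.

**Construction.** The support $S$ contains two *literal* atoms per variable. It also contains a *path*, made of one atom per clause followed by $P$ *tail* atoms. One further atom $f$ lies outside $S$. The nonzero off-diagonal entries of $G$ are as follows.

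| Pair | Entry |
|---|---|
| a literal and its negation | $2\tau$ |
| a clause and one of its literals | $-2\tau$ |
| consecutive path atoms, not both in the tail | $-6\tau$ |
| consecutive tail atoms | $-\omega$ |
| $f$ and a tail atom | $\mu/P$ |

The absolute off-diagonal row sums are at most $18\tau$ for literals and clauses, and at most $\mu$ for all atoms. Thus $\mu_1(k)\le\mu$ and $G\succeq(1-\mu)I\succeq I/4$.

Let $b_l$ equal $1+\tau$ for literals, $1-5\tau$ for clauses, and $1$ for tail atoms. For $A\subseteq S$, put $x^A=G_{AA}^{-1}b_A$, extended by zeros. The signal is $x=x^S$, and $x^A$ is its noiseless least-squares fit on $A$.

**Coefficients.** We claim that, for $l\in A$,

$$x^A_l=1+O(\tau)\ \text{ for literals and clauses},\qquad1\le x_l^A\le\frac1{1-\mu}\ \text{ for tail atoms}.\tag{A.1}$$

The normal equations give $\|x^A\|_\infty\le(1+\tau)/(1-\mu)\le3$, and then the first assertion. For a tail atom they read

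$$x_l^A=1+\sum_{l'\in A\setminus l}|G_{ll'}|\,x^A_{l'}.$$

A negative smallest entry $u$ would occur at a tail atom and satisfy $u\ge1+\mu u$, which is impossible. So tail entries are at least 1. The largest entry $u$ either satisfies $u\le1+\mu u$ or equals $1+O(\tau)\le4/3\le1/(1-\mu)$. This proves (A.1). In particular, $x$ has support $S$ and $x_{\min}=1+O(\tau)$.

The noiseless correlations $c_l=\langle\varphi_l,R_A\Phi x\rangle$ are

$$c_l=b_l-\sum_{l'\in A}G_{ll'}x^A_{l'}\quad(l\in S\setminus A),\qquad c_f=\frac\mu P\sum_{l\text{ in the tail}}(x_l-x_l^A).$$

By (A.1), $|c_f|\le\mu/(1-\mu)$. Also $\|R_A\varphi_f\|^2\ge1-\mu^2/(P(1-\mu))\ge1-\tau^2$. Hence the noiseless score of $f$ never exceeds $1+O(\tau^2)$.

**Unsatisfiable formulas.** Every $A\subsetneq S$ falls into one of four cases.

1. *No path atom is active, and some variable has no active literal.* Its literals have $c_l=1+\tau$.
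2. *No path atom is active, and every variable has an active literal.* Choose an assignment under which every false literal is active. Some clause is violated, so its three literals are active. Its correlation is $1-5\tau+6\tau(1+O(\tau))\ge1+\tau-O(\tau^2)$.
3. *Some but not all path atoms are active.* Some inactive path atom has an active neighbor on the path. Its Gram entries with all other atoms of $S$ are nonpositive, and $\omega\ge6\tau$. So its correlation is again at least $1+\tau-O(\tau^2)$.
4. *All path atoms are active.* An inactive literal has $c_l\ge1-O(\tau)$, while (A.1) gives $|c_f|\le\mu^2/(1-\mu)\le1/2+O(\tau^2)$.

In every case the margin is at least $\tau/2$. Thus $\rho_F\ge\tau/4\ge c_0x_{\min}$ with $c_0=\tau/5$.

**Satisfiable formulas.** Let $F$ be the set of literals that are false under a satisfying assignment. These atoms are orthonormal. At any $A\subseteq F$, the noiseless scores of the inactive atoms of $S$ are, for both algorithms:

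- exactly $1+\tau$ for a literal whose negation is inactive;
- $1-\tau+O(\tau^2)$ for a literal whose negation is active;
- at most $1-\tau+O(\tau^2)$ for a clause, since at most two of its literals lie in $F$;
- exactly 1 for a tail atom.

The first and last kinds of atoms, as well as $f$, are orthogonal to $\Phi_A$. So $c_f=\mu\Sigma/P$, where $\Sigma$ is the sum of the tail entries of $x$. Summing the tail equations gives $\Sigma\ge P+2\omega\Sigma-6\omega$, and hence $c_f\ge\mu/(1-\mu)-O(1/P)$.

For small $\zeta>0$, put

$$v=\zeta\mathbf 1_F+\big((1-c_f)_++\zeta\big)e_f,\qquad\epsilon=\Phi G^{-1}v.$$

Then $\Phi^*\epsilon=v$ and $\|\epsilon\|\le2\|v\|$. While $A\subsetneq F$, the inactive members of $F$ have score $1+\tau+\zeta$ and beat all other atoms of $S$. So the algorithm either selects $f$ or reaches $A=F$. At $A=F$, only $f$ has score above 1. In both cases the algorithm fails. Letting $\zeta\to0$ yields

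$$\rho_F\le2\Big(\frac{1-2\mu}{1-\mu}+O(1/P)\Big)_+.$$

Since $\mu\ne1/2$, this is at most $5(1-2\mu)_+x_{\min}$ for $P$ large enough. ∎

## B. Proofs for Backward Regression

We omit $A$ from $d_j(A)$ when it is clear. For $z$ supported on $A$, applying $R_{A\setminus j}$ to $\Phi z$ gives

$$d_j|z_j|\le\|\Phi z\|\qquad(j\in A).\tag{B.1}$$

Whenever $k=1$, we label the relevant atom $0$ and take $x=e_0$.

### B.1. Proof of Lemma 3.5

Suppose BR fails on $\Phi x+\epsilon$. Just before it first deletes some $i\in S$, its active set is $A=S\cup T$ with $T\ne\emptyset$. Write the projection of $\epsilon$ onto the span of $\Phi_A$ as $\Phi z$. Then $z$ is feasible in (3.1), so $\|\epsilon\|\ge\rho(i,T)$.

Conversely, take a minimizer $z$ in (3.1). After an arbitrarily small change of $z$, all constraints are strict and $x+z$ has support exactly $A$. On input $\Phi(x+z)$, at any active set containing $A$, the scores are positive on $A$ and zero elsewhere. So BR first deletes the complement of $A$. It then deletes an atom of $S$, because $i$ scores below every atom of $T$. This proves the formula. All comparisons used are strict, so BR also fails on a neighborhood of this input.

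By (B.1), any feasible $z$ and any $j\in T$ satisfy

$$d_i|x_i|\le d_j|z_j|+d_i|z_i|\le2\|\Phi z\|.\tag{B.2}$$

Since $d_i(A)$ decreases as $A$ grows, $\rho_B\ge\beta/2$. Finally, $\Phi z=-x_iR_{A\setminus i}\varphi_i$ has $z_i=-x_i$ and is feasible. Taking $A$ to be all atoms gives $\rho_B\le\beta$. ∎

### B.2. Proof of Theorem 3.6

Given $B\in\{0,1\}^{M\times N}$ with four ones per row, it is NP-hard to decide whether $Bw=0$ for some $w\in\{\pm1\}^N$. This is 2-2 set splitting (Guruswami, 2004). We use the familiar encoding of a variable by two columns tied together by a heavy coordinate, as in Weed (2018).

**Construction.** Take an integer $q\ge\max\{M,N,5\}$, large in terms of $\eta$. Put $\gamma=q^3$, $\Lambda=q^4$ and $L=13\gamma^2$. In $\mathbb R^N\oplus\mathbb R^M\oplus\mathbb R^N$, define

$$\psi_{v,\pm}=(\Lambda e_v,\ \pm Be_v,\ \pm e_v/q),\qquad b=(\Lambda\mathbf 1,0,0).$$

The ambient space consists of one initial coordinate and $L$ orthogonal copies of this space, called blocks. Each block has its own $2N$ atoms $\psi_{v,\pm}$. The relevant atom is $\varphi_0=(\gamma,b,\dots,b)$. We leave the columns unnormalized.

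Let $z_\pm$ be the coefficients of a pair $\psi_{v,\pm}$ in one block. Among the coordinates of $\Phi z$ are

$$\gamma z_0,\qquad\Lambda(z_0+z_++z_-),\qquad(z_+-z_-)/q.\tag{B.3}$$

Thus $\|z\|_\infty\le q\|\Phi z\|$, and the normalized matrix has $\sigma_{\min}\ge q^{-O(1)}$. Appending polynomially many orthonormal atoms in new coordinates ensures $\sigma_{\min}\ge m^{-\eta}$ and does not affect the argument below. Since $b=\frac12\sum_v(\psi_{v,+}+\psi_{v,-})$, we have $\beta=\gamma$.

**A solution $w$ exists.** Let $T$ consist of the atoms $\psi_{v,w_v}$ in every block. Then

$$d_0\le\gamma_1:=\Big\|\varphi_0-\sum_{j\in T}\varphi_j\Big\|=\sqrt{\gamma^2+NL/q^2}\le\gamma\sqrt{1+13/q}.$$

For $j\in T$, consider the vector with entry $1/\Lambda$ in the heavy coordinate of $\varphi_j$ and entry $-1/\gamma$ in the initial coordinate. It has inner product 1 with $\varphi_j$ and is orthogonal to the other active atoms. Therefore

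$$d_j\ge\gamma_2:=(\gamma^{-2}+\Lambda^{-2})^{-1/2}=\gamma/\sqrt{1+q^{-2}}.$$

With $s=\gamma_1/(\gamma_1+\gamma_2)$, the vector $z=s(\mathbf 1_T-e_0)$ is feasible. Hence $\rho_B\le s\gamma_1=(1/2+O(1/q))\beta$.

**No solution exists.** Suppose that $z$ is feasible for some $T$ and $\|\Phi z\|<(1-1/q)\gamma$. Then $|z_0|<1-1/q$ by (B.3). Since $d_0\ge\gamma$, feasibility gives

$$d_j|z_j|\ge\gamma/q=q^2\qquad(j\in T).\tag{B.4}$$

By (B.2), $d_0<2\gamma$. Moreover, $d_0^2=\gamma^2+\sum_\ell\delta_\ell^2$, where $\delta_\ell$ is the distance from $b$ to the span of the atoms of $T$ in block $\ell$.

If $T$ contains no complete pair $\psi_{v,\pm}$ in block $\ell$, then $\delta_\ell\ge1/2$. Indeed, otherwise $\|b-\sum_v\alpha_v\psi_{v,w_v}\|<1/2$ for some signs $w$ and reals $\alpha_v$. This forces $|1-\alpha_v|<1/(2\Lambda)$ for all $v$, and then $\|Bw\|_\infty<1/2+2/\Lambda<1$. So $Bw=0$, which is excluded.

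Fewer than $12\gamma^2$ blocks therefore lack a complete pair, and more than $\gamma^2$ contain one. In one of the latter, the restriction of $\Phi z$ has norm at most 1. For a complete pair in that block, (B.3) gives $|z_+|\le q$. Also $d_+\le\|\psi_{v,+}-\psi_{v,-}\|\le2\sqrt{q+1}$. Thus

$$d_+|z_+|\le2q\sqrt{q+1}<q^2,$$

contradicting (B.4). Hence $\rho_B\ge(1-1/q)\beta$. ∎

### B.3. Proof of Theorem 3.7, Parts 1 and 2

The coordinates $z_{S\setminus i}$ are unconstrained in (3.1). Minimizing over them replaces the other atoms by their images under $R_{S\setminus i}$ and preserves the distances $d_j$. The statement $\rho(i,T)^2\le r$ then asks whether a system of $|T|+1$ rational quadratic inequalities in $|T|+1$ real variables has a solution. The same holds with strict inequality. For bounded $|T|$, this is decidable in polynomial time (Renegar, 1992).

**Part 1.** Let $\rho_p$ be the minimum of $\beta$ and all $\rho(i,T)$ with $|T|\le p$. Suppose $z$ is feasible with $|T|>p$, and put $t=d_i|x_i+z_i|$. Since $d_j\le1$, we have $|z_j|\ge t$ on $T$, so $\|\Phi z\|\ge\sqrt{\lambda p}\,t$. By (B.1), $\beta\le t+\|\Phi z\|$. Therefore

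$$\rho_B\le\rho_p\le\big(1+1/\sqrt{\lambda p}\big)\rho_B.$$

Choose a large constant $p$ and approximate $\rho_p$ by bisection.

**Part 2.** Fix $i$. The projection above does not decrease $\sigma_{\min}$. Neither does renormalizing the projected atoms, whose norms are at most 1. So we may assume $k=1$ and $x=e_0$.

Let $g=\max_{j\ne0}|G_{0j}|$, attained at $j$. For $T=\{j\}$ we have $d_0=d_j$. Taking $z_0=-1/2$ and $z_j=\pm1/2$ gives $2\rho(0,\{j\})^2\le1-g$. It therefore suffices to show that $2\|\Phi z\|^2\ge1-g$ for every feasible $z$ with $|T|\ge14$.

Put $\xi=1+z_0$. Since $d_0\ge1/\sqrt2$, feasibility gives $|z_j|\ge|\xi|/\sqrt2$ on $T$. The matrix $2G-I$ is positive semidefinite with unit diagonal. Cauchy–Schwarz for its bilinear form, applied to $z$ and $e_0$, yields

$$2\|\Phi z\|^2\ge(1-\xi)^2+\sum_{j\in T}z_j^2+X^2,\qquad X=\xi-1+2\sum_{j\in T}G_{0j}z_j.$$

If $g\ge1/8$, the right side is at least $(1-\xi)^2+7\xi^2\ge7/8\ge1-g$. If $g<1/8$, use $X^2\ge-2\xi X-\xi^2$ to obtain

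$$2\|\Phi z\|^2\ge1-2\xi^2+\sum_{j\in T}|z_j|\Big(|z_j|-\frac{|\xi|}2\Big)\ge1+\Big(5-\frac7{\sqrt2}\Big)\xi^2\ge1.\qquad∎$$

### B.4. Proof of Theorem 3.7, Part 3

Choose a rational $h>0$, a positive integer $K$, and a rational $\kappa\in(0,1/12]$ such that $a=1-h^2$ satisfies

$$\lambda<a<a+\frac{h^2}{1+K^2}<\frac{1-3\kappa}{2-3\kappa}.\tag{B.5}$$

This is possible because $\lambda<1/2$. Implied constants depend only on these choices.

We reduce from computing the independence number $\alpha$ of a graph of maximum degree 3, which is NP-hard (Garey et al., 1976). Let $V$ be the vertex set, with $N=|V|$ large. Put $P=N^4$ and $\theta=K^2/P$. For $0\le p\le P$, define

$$w_p=\frac{h\sqrt\theta}{1-\theta+\theta p},\qquad D_p=a+\frac{h^2(1-\theta)}{1-\theta+\theta p},\qquad F_p=D_p-2\sqrt{D_p}\,w_p.$$

Write $w=w_P=\Theta(N^{-2})$, $D=D_P$ and $c=(1+\kappa)w/2$.

**Construction.** Besides atom $0$, there are $P$ *bulk* atoms and one atom per vertex. For distinct bulk atoms $j,l$, set $G_{0j}=h\sqrt\theta$ and $G_{jl}=\theta$. For vertices, set $G_{0v}=c$, and set $G_{uv}=\kappa$ on edges. All other off-diagonal entries are zero.

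The block on atom $0$ and the bulk is $\operatorname{diag}(a,1-\theta,\dots,1-\theta)$ plus a positive semidefinite matrix of rank one. The vertex block is at least $(1-3\kappa)I$. Hence $\sigma_{\min}^2\ge a-c\sqrt N>\lambda$. We will prove

$$\rho_B^2=F_P-\kappa\alpha w^2+O(w^2).\tag{B.6}$$

Since $1/m=O(w^2)$, a certificate with ratio $1+1/m$ then determines $\alpha$ up to an additive constant. Applied to sufficiently many disjoint copies of a graph, it determines the independence number exactly.

Let $T$ consist of a set $J$ of $p$ bulk atoms and a set $U\subseteq V$. The coefficients of the regression of $\varphi_0$ on $\Phi_T$ are $w_p$ on $J$ and $cG_{UU}^{-1}\mathbf 1$ on $U$. All are $O(w)$, and $D_p-O(Nw^2)\le d_0^2\le D_p$. With $s=-z_0$,

$$\|\Phi z\|^2=s^2D_p+\|\Phi_J(z_J-sw_p\mathbf 1)\|^2+\Gamma,\qquad\Gamma=z_U^*G_{UU}z_U-2sc\,\mathbf 1^*z_U.\tag{B.7}$$

If $|s|\le1$, then $\Gamma\ge-O(Nw^2)$.

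**Upper bound.** Take $p=P$ and let $U$ be a maximum independent set. For $j\in T$, the off-diagonal part of row $j$ of $G_{AA}$ has squared norm $O(w^2)$, so $d_j\ge1-O(w^2)$. Set

$$1-s=\Big(1-\frac{2w}{\sqrt a}\Big)\frac w{\sqrt D},\qquad z_j=sw\quad(j\in T).$$

Then $d_0(1-s)\le(1-2w/\sqrt a)w\le d_jsw$, so $z$ is feasible. By (B.7),

$$\|\Phi z\|^2=s^2(D-\kappa\alpha w^2)=F_P-\kappa\alpha w^2+O(w^2).$$

**Lower bound.** Let $(T,z)$ attain $\rho_B$. We have $|s|d_0\le\rho_B\le\beta\le d_0$, so $|s|\le1$. Also $\rho_B^2\le\beta^2\le D$. Put $t=d_0(1-s)\ge0$. Feasibility gives $|z_j|\ge t$ on $T$.

*Step 1: $p\ge P/2$.* Let $Q=(1-3\kappa)|T|$, and let $Cw$ bound the regression coefficients. Decomposing $\Phi z$ along the span of $\Phi_T$ and its orthogonal complement gives

$$\rho_B^2\ge(d_0-t)^2+Q(t-Cw)_+^2\ge\frac Q{Q+1}(d_0-Cw)^2.$$

If $|T|\le N$, then $d_0=1-o(1)$, and the right side exceeds $D$ by (B.5). Hence $|T|>N$. The same inequality now gives $D\ge D_p-o(1)$, which forces $p\ge P/2$.

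*Step 2: $t$ is close to $w$.* The middle term of (B.7) is at least $\frac P3(t-w_p)_+^2$. Since $\rho_B\le1$, it follows that $t=O(w)$ and $1-s=O(w)$. Therefore

$$s^2D_p\ge D_p-2D_pt/d_0\ge D_p-2\sqrt{D_p}\,t-O(w^2).$$

With $\Delta=t-w_p$, the bounds $a\le D_p\le1$ give

$$\tfrac P3\Delta_+^2-2\sqrt{D_p}\,\Delta\ge\sqrt a\,|\Delta|-O(1/P).$$

Put $u=1-p/P$. Then $D_p-D=\Theta(u)$ and $0\le w_p-w=O(wu)$, so $F_p-F_P\ge w_p-w$. Combining these estimates,

$$\rho_B^2\ge F_P+\sqrt a\,|t-w|+\Gamma-O(w^2).\tag{B.8}$$

Comparison with the upper bound yields $|t-w|=O(Nw^2)$. Thus $t=w(1+O(1/N))$, and $2sc=(1+\kappa')t$ with $\kappa'=\kappa+O(1/N)$.

*Step 3: the graph term.* Write $z_U=t(\mathbf 1+\zeta)$, so each $\zeta_v$ is either nonnegative or at most $-2$. Let $e(U)$ be the number of edges inside $U$. Then

$$\Gamma/t^2=2\kappa e(U)-\kappa'|U|+\sum_{v\in U}g_v\zeta_v+\zeta^*G_{UU}\zeta,$$

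where $g_v=1-\kappa'+2\kappa\deg_U(v)\in[0,3/2]$. Since $G_{UU}\succeq\frac34I$, the last two terms have a nonnegative sum. Deleting one endpoint of each edge shows $|U|-e(U)\le\alpha$. Hence $\Gamma\ge-\kappa\alpha w^2-O(w^2)$. With (B.8), this proves (B.6). ∎

### B.5. Proof of Corollary 3.8

Failure requires $\|\epsilon\|\ge\rho_B$, which has probability $\exp(-(1+o(1))\rho_B^2/(2\nu^2))$. By Appendix B.1, the failure set contains open balls whose centers have norms arbitrarily close to $\rho_B$. Integrating the Gaussian density over these balls gives the matching lower bound. The approximation claims follow from Lemma 3.5 and Theorem 3.6. ∎

### B.6. Proof of Theorem 3.9

For $W\in\{0,\pm1\}^{V_1\times V_2}$, let $W(I,J)$ be the sum of the entries in rows $I$ and columns $J$. Computing the cut norm $\max_{I,J}|W(I,J)|$ is NP-hard (Alon and Naor, 2006). Hence so is computing $\max_{I,J}W(I,J)$.

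Let $V$ be the disjoint union of $V_1$ and $V_2$, with $N=|V|$ large. Put $\delta=N^{-4}$ and $g=1/4$. The atoms are $0$, $1$ and $V$. The nonzero off-diagonal entries of $G$ are

$$G_{01}=g,\qquad G_{0v}=\delta a_v,\qquad G_{1v}=\delta b_v,\qquad G_{uv}=\delta W_{uv}\quad(u\in V_1,\ v\in V_2),$$

where $(a_v,b_v)=(g,2-g)$ on $V_1$ and $(a_v,b_v)=(1,1)$ on $V_2$. Then $\sigma_{\min}^2\ge3/4-o(1)$.

Take $A=\{0,j\}\cup U$, and let $H$ be the Gram matrix of $R_U\varphi_0$ and $R_U\varphi_j$. In the plane of these two vectors, the decision boundary consists of their two angle bisectors. So twice its squared distance from $\varphi_0$ is

$$E(j,U)=H_{00}-|H_{0j}|\sqrt{H_{00}/H_{jj}}.$$

For $j\in V$, this is at least $1-g^2-o(1)$. For $j=1$, expanding to first order in the Schur complement corrections gives

$$E(1,U)=1-g+\delta^2(b-a)_U^*\,G_{UU}^{-1}\,\big((1-\tfrac g2)a-\tfrac g2b\big)_U+O(\delta^4N^2).$$

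The two outer vectors are $2(1-g)\mathbf 1_{U\cap V_1}$ and $(1-g)\mathbf 1_{U\cap V_2}$. In operator norm, $G_{UU}^{-1}=2I-G_{UU}+O(\delta^2N^2)$. Hence

$$E(1,U)=1-g-2(1-g)^2\delta^3\,W(U\cap V_1,U\cap V_2)+O(\delta^3/N).$$

The minimum of $E$ is therefore attained at $j=1$, and

$$2\rho_{CB}^2=1-g-2(1-g)^2\delta^3\max_{I,J}W(I,J)+O(\delta^3/N).$$

An approximation of $\rho_{CB}$ to within $N^{-13}$ determines this integer maximum. ∎
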